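\documentclass[12pt]{amsart}
\usepackage[scale=0.81]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\crit}{{\rm crit}}
\newcommand{\gr}{{\rm gr}}
\newtheorem{theo}{Theorem}[section]
\newtheorem*{assum}{Assumption M}

\begin{document}
\title[A sharp limit on the number of responses]{A sharp limit on the number of responses for Group-Lasso model collections in finite mixture regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lasso-Rank procedure selects a low-rank mixture of multivariate regressions from a random collection of models built along a Group-Lasso path. Its oracle inequality compares it with the best model of that collection. We determine when this model is good, for standard Gaussian covariates, a number $p\ge 2n$ of predictors polynomial in the sample size $n$, and global minimizers of the Group-Lasso criterion. For a fixed sparse mixture with spherical noise, and regularization parameters up to $n^{o(1)}$, there is a sharp threshold in the number $q$ of responses, at an explicit multiple of $\ln n$. Below it the oracle term is $O(\ln^3 n/n)$; above it the oracle term does not tend to zero. We also find the worst-case order of this term for a single cluster of rank one, when $\ln p\le q=o(n)$ and $p$ is a large power of $n$. It shows that the procedure does not adapt to joint row and rank sparsity.
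\end{abstract}

\noindent\textbf{\textit{Keywords---}} Finite mixture regression; Group-Lasso; Low rank estimation; Lower bound; Oracle inequality

\tableofcontents

\section{Introduction}

In a mixture of $K$ multivariate regressions, the response $y\in\mathbb R^q$ of a subject from cluster $k$ is $\beta_kx$ plus Gaussian noise, where $x\in\mathbb R^p$ holds the predictors. Two constraints make the model usable when $p$ and $q$ are large. Keeping $d$ predictors leaves $dq$ coefficients per cluster, and imposing rank $R$ on top of this leaves about $R(d+q)$. For one cluster, the benefit of combining them is well understood; see Bunea et al.\ \cite{Bunea} and She \cite{She}.

For mixtures, Devijver \cite{Dev} proved an oracle inequality for penalized maximum likelihood over any random collection of such models. It is meant for the Lasso-Rank procedure \cite{Proc}, in which the candidate sets of predictors are read off a Group-Lasso path. The inequality is informative only if the path produces a good set. Section 4.2 of \cite{Dev} leaves this question open, and suggests that for one cluster, conditions on the design make the procedure adaptive to both kinds of sparsity.

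In this article, we answer the question for independent Gaussian predictors, so that correlations in the design play no part. There are two obstructions.

The first comes from the mixture proportions. Following Khalili and Chen \cite{KC}, the penalty on cluster $k$ is multiplied by its proportion $\pi_k$. St\"adler et al.\ \cite{Stadler} consider the more general factor $\pi_k^\gamma$, and component-weighted group penalties continue to be proposed \cite{Joshy}. For a fixed sparse mixture with spherical noise and $q$ of order $\ln n$, we show that the regularization needed to obtain a sparse global minimizer is
$$
n^{-1/2}\exp\{\gamma gq/2+o(q)\},
$$
where $g\ge1$ is explicit. In the linear model, the corresponding level is $\{(q+\ln p)/n\}^{1/2}$ \cite{Lounici}. Consequently, over the usual range of regularization parameters, the procedure breaks down at $q\sim\ln n/(\gamma g)$, although the true model then has only $O(\ln n)$ parameters. In an example with one relevant predictor and $q$ at least a large multiple of $\ln n$, we show that arbitrarily large parameters, taken on a deterministic grid, do not help. The theory in \cite{KC} concerns local optima in fixed dimension, and the non-asymptotic theory in \cite{Stadler} has a scalar response and proportions bounded away from zero. Neither can exhibit this transition.

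The second obstruction is present with one cluster, where the criterion is convex. When $\ln p\le q=o(n)$ and $p$ is a large power of $n$, the Group-Lasso step costs $\min\{1,d\sqrt{q\ln p}/n\}$ for rank one in the worst case, while the dimension of the true model is of order $d+q$. The detection level $\sqrt{q\ln p}$ is familiar for orthogonal designs with known variance; see Kolar et al.\ \cite{Kolar}. A similar loss affects diagonal thresholding in sparse principal component analysis \cite{BJNP}. Here we obtain matching bounds along the whole path, with $p\gg n$ and jointly estimated variances. The upper bound uses the primal-dual construction of \cite{Wainwright,OWJ}.

Section 2 describes the models and the collection. Section 3 gives the results for mixtures, and Section 4 treats a single cluster. The proofs are in the Appendix.

\section{The model and the random collection}

\subsection{Mixtures of regressions}

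We observe independent copies $(x_i,y_i)$, $1\le i\le n$, of a pair $(x,y)$, where $x\sim\mathcal N_p(0,I)$ and $y$ has conditional density $s^\star$. They form the rows of the matrices $X$ and $Y$, and $X_j$ is the $j$th column of $X$. The dimensions depend on $n$, and throughout
$$
p\ge 2n,\qquad \ln p=O(\ln n).
$$
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Kullback--Leibler divergence $\KL$ and the distance $\|\cdot\|_1$ between conditional densities are averaged over $x$.

Fix $0<a\le A$, and let $\varphi$ be the Gaussian density. A mixture with $K$ clusters is
$$
s_\xi(y|x)=\sum_{k=1}^K\pi_k\,\varphi(y|\beta_kx,\Sigma_k),
$$
where $\pi$ is a probability vector, $\beta_k\in\mathbb R^{q\times p}$ has columns $\beta_{k,j}$, and $\Sigma_k$ is diagonal with entries in $[a,A]$. Its set of predictors is $J(\xi)=\{j:\pi_k\beta_{k,j}\ne0\text{ for some }k\}$. The number of clusters ranges over a fixed finite set $\mathcal K$.

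\begin{assum}
We have $y_i=\beta^\star_{k_i}x_i+\sigma_{k_i}\varepsilon_i$, where $x_i$, the noise $\varepsilon_i\sim\mathcal N_q(0,I)$ and the label $k_i\in\{1,\dots,K^\star\}$ are independent, $\Pr(k_i=k)=\pi_k^\star>0$, $K^\star\ge2$ and $K^\star\in\mathcal K$. Each $\beta_k^\star$ vanishes outside its upper left $q_0\times d$ block. These blocks, the proportions and the variances $\sigma_k^2\in[a,A]$ do not depend on $n$, and the pairs $(\beta_k^\star,\sigma_k)$ are distinct.
\end{assum}

Let $J^\star$ be the true set of predictors. We number the clusters so that $\sigma_1$ is the largest, and put
$$
g=1+\ln(\sigma_1^2/a).
$$
A known noise level corresponds to $a=A$ and $g=1$.

\subsection{The Lasso-Rank collection}

For $\gamma\in[0,1]$ and $\lambda>0$, the Group-Lasso criterion is $\crit_\lambda(\xi)=-L(\xi)+\lambda N(\xi)$, with
$$
L(\xi)=\frac1n\sum_{i=1}^n\ln s_\xi(y_i|x_i),\qquad
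N(\xi)=\sum_{k=1}^K\pi_k^\gamma\,\|\Sigma_k^{-1/2}\beta_k\|_{\gr}.
$$
Here $\|\cdot\|_\gr$ is the sum of the Euclidean norms of the columns, and $0^0=1$. The procedure of \cite{Dev} has $\gamma=1$. We have absorbed its factor $\sqrt q$ into $\lambda$, and we standardize the coefficients as in \cite{Stadler}. The variance bounds, which \cite{Dev} imposes on the refitted models, are needed here too: without them the criterion is unbounded below when $K\ge2$ and $\gamma q>1$. With them a minimizer exists (Part A of the Appendix).

Let $\hat J_{K,\lambda}$ be the set of predictors of a global minimizer with $K$ clusters. Our results hold for every choice of minimizers.

The model $S_{(K,J,R)}$ consists of the mixtures with $J(\xi)\subset J$ and ${\rm rank}(\beta_k)\le R_k$. The ranks belong to $\{1,\dots,|J|\wedge q\}$, and are zero if $J=\emptyset$. The dimension is
$$
D_{(K,J,R)}=\sum_{k=1}^K\{R_k(|J|+q-R_k)+q+1\}-1\ \ge\ |J|\sum_{k=1}^KR_k .
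$$
Given a set $\mathcal L$ of regularization parameters, the collection contains the models with $K\in\mathcal K$, $J=\hat J_{K,\lambda}$ for some $\lambda\in\mathcal L$, and arbitrary ranks. Its \emph{oracle term} is
$$
\mathcal O(\mathcal L)=\min\Bigl\{\inf_{t\in S_{(K,J,R)}}\KL(s^\star,t)+\frac{D_{(K,J,R)}}n\Bigr\},
$$
the minimum being taken over the collection. This is the quantity on the right of the oracle inequality of \cite{Dev}, with the logarithmic factors of the penalty removed.

The final estimator $\hat s$ maximizes $L-\pen(K,J,R)$ over the collection. When we discuss $\hat s$ itself, we assume that
\begin{equation}\label{pen}
\pen(K,J,R)\ge\kappa_nD_{(K,J,R)}/n\ \text{ with }\kappa_n\to\infty,\qquad \pen(1,\emptyset,0)=O(1).
\end{equation}

\section{A threshold for mixtures}

\subsection{The critical level of regularization}

In this section, the positive constants $c$ and $C$ do not depend on $n$.

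\begin{theo}\label{level}
Suppose that Assumption M holds, and fix $\eta>0$.
\begin{itemize}
\item[a)] Let $\gamma>0$, $\liminf q/\ln n>0$ and $\ln(n\lambda_n^2)\le(\gamma g-\eta)q$. Then w.h.p.,
$$
|\hat J_{K,\lambda}|\ge cn\quad\text{for all }\lambda\le\lambda_n\text{ and all }K\in\mathcal K\text{ with }K\ge K^\star .
$$
\item[b)] Let $q\asymp\ln n$, $\lambda_n\to0$ and $\ln(n\lambda_n^2)\ge(\gamma g+\eta)q$. Then w.h.p.,
$$
J^\star\subset\hat J_{K^\star,\lambda_n}\qquad\text{and}\qquad|\hat J_{K^\star,\lambda_n}|\le Cq/\lambda_n^2 .
$$
\end{itemize}
\end{theo}

The reason is that $\pi_k$ need not be close to the fraction of the sample that cluster $k$ explains. A cluster which interpolates the data has group norm of order at most $\sqrt{nq}$. If its proportion is $(\lambda\sqrt n)^{-1/\gamma}$, its penalty is negligible compared with $q$. An observation from the noisiest true cluster then loses $\gamma^{-1}\ln(\lambda\sqrt n)$ in log-likelihood through the proportion, and gains about $gq/2$ through the exact fit. Part b) shows that no other way of overfitting is profitable at a substantially larger $\lambda$.

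Bounding the singular values of the $\beta_k$ does not remove this competitor: the interpolant used in the proof has operator norm $O(\{(n+q)/p\}^{1/2})$.

\subsection{Consequences for the oracle inequality}

When $q\le n$, the path with one cluster is empty w.h.p.\ as soon as $\lambda$ exceeds a constant. The range in the next theorem is therefore a generous one.

\begin{theo}\label{threshold}
Suppose that Assumption M holds and that $q/\ln n\to\alpha\in(0,\infty)$. Let $\mathcal L=(0,\bar\lambda_n]$, where $\bar\lambda_n\to\infty$ and $\bar\lambda_n=n^{o(1)}$.
\begin{itemize}
\item[a)] If $\alpha\gamma g<1$, then $\mathcal O(\mathcal L)\le C\ln^3n/n$ w.h.p.
\item[b)] If $\alpha\gamma g>1$, then $\mathcal O(\mathcal L)\ge c$ w.h.p. This also holds if $\alpha=\infty$ and $\gamma>0$.
\item[c)] If $\alpha\gamma g>1$, the $\sigma_k$ are equal, $1\in\mathcal K$ and \eqref{pen} holds, then w.h.p.\ $\hat s$ has fewer than $K^\star$ clusters and $\|\hat s-s^\star\|_1\ge c$.
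\end{itemize}
\end{theo}

For the penalty of \cite{Dev} and a known noise level, the threshold is $q\sim\ln n$. By Pinsker's inequality, part c) implies inconsistency for the Jensen--Kullback--Leibler loss used there. No sharper analysis of the selection step can therefore avoid the obstruction. Taking $\gamma=1/2$ doubles the threshold, while for $\gamma=0$ part a) applies to every finite $\alpha$.

One might try regularization parameters that are exponentially large in $q$. In the following example, these lose the only relevant predictor.

\begin{theo}\label{example}
Let $a<A$ and $\gamma>0$. Let $\beta^\star$ have a single nonzero entry, equal to $1$, in position $(1,1)$, and let
$$
s^\star(y|x)=\tfrac12\varphi(y|0,AI)+\tfrac12\varphi(y|\beta^\star x,aI).
$$
There is a constant $C_1=C_1(a,A,\gamma)$ with the following property. Suppose that $C_1\ln n\le q\le n$, and let $\mathcal L\subset(0,\infty)$ be any deterministic finite set with $|\mathcal L|\,nq=o(p)$. Then w.h.p., for all $\lambda\in\mathcal L$ and all $K\ge2$ in $\mathcal K$,
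$$
|\hat J_{K,\lambda}|\ge cn\qquad\text{or}\qquad 1\notin\hat J_{K,\lambda}.
$$
In particular, $\mathcal O(\mathcal L)\ge c$ w.h.p.
\end{theo}

These results concern global minimizers, through which the procedure is defined. They do not exclude that an EM algorithm stops at a more useful stationary point. Above the threshold, a guarantee for such an algorithm would have to use the fact that it does not minimize the criterion.

\section{The Lasso-Rank procedure with one cluster}

Now let $\mathcal K=\{1\}$ and $\mathcal L=(0,\infty)$. The proportions disappear and the problem is convex after a change of variables. We write $\beta_j^\star$ for the $j$th column of the true matrix.

\begin{theo}\label{one}
Let $a\le1\le A$ and $s^\star(y|x)=\varphi(y|\beta^\star x,I)$, where $\beta^\star$ may depend on $n$, $\|\beta^\star\|\le1$ and $|J^\star|=d=o(n)$. Assume that $\ln p\le q=o(n)$ and $p\ge n^{C_2}$. For suitable constants $c,C,C_2$ depending only on $a$ and $A$, the following statements hold w.h.p.
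\begin{itemize}
\item[a)] For some $\lambda$, the set $\hat J_{1,\lambda}$ is contained in $J^\star$ and contains every $j$ with $|\beta_j^\star|^2\ge C\sqrt{q\ln p}/n$.
\item[b)] If $\max_j|\beta_j^\star|^2\le c\sqrt{q\ln p}/n$, then for every $\lambda$, either $|\hat J_{1,\lambda}|\ge cn$ or $\hat J_{1,\lambda}\cap J^\star=\emptyset$.
\item[c)] Put $\psi_n=\min\{1,d\sqrt{q\ln p}/n\}$. If $\beta^\star$ has rank one, then $\mathcal O(\mathcal L)\le C(\psi_n+q/n)$. For a suitable deterministic $\beta^\star$ of rank one, $\mathcal O(\mathcal L)\ge c(\psi_n+q/n)$ and, under \eqref{pen}, $\KL(s^\star,\hat s)\ge c\psi_n$.
\end{itemize}
\end{theo}

For instance, if $d$ and $q$ are of order $n^{2/3}$, the true model has $D/n\asymp n^{-1/3}$, and yet the procedure can be inconsistent. Any condition on the design that makes it adaptive to row and rank sparsity must thus exclude independent Gaussian predictors. The rank step is still useful, since it replaces the dimension $dq$ of an unconstrained refit by $d\sqrt{q\ln p}+q$.

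\section*{Appendix}

Part A collects preliminary facts. Parts B and C prove Theorem \ref{level}, and Parts D, E and F prove the other three theorems.

\bigskip\noindent\textbf{A. Preliminaries}

\medskip
Let $Z$ be the standard Gaussian noise matrix, and let $X_T$ consist of the columns of $X$ indexed by $T$. The singular values of a standard Gaussian $m\times l$ matrix, $m\ge l$, lie within $\sqrt l+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. With a union bound and the law of large numbers, this gives w.h.p.
\begin{equation}\label{events}
\begin{gathered}
XX^\top\succeq pI/16,\qquad\max_j|X_j|\le2\sqrt n,\qquad\|X_T\|^2\le C(n+|T|\ln p)\ \text{ for all }T,\\
\|Y\|_F\le C\sqrt{nq},\qquad\text{and, if }q\le n,\quad\|Y\|+\|Z\|\le C\sqrt n .
\end{gathered}
\end{equation}
On this event, $\beta^\circ=Y^\top(XX^\top)^{-1}X$ satisfies
\begin{equation}\label{interp}
\beta^\circ x_i=y_i\ \text{ for all }i,\qquad\|\beta^\circ\|_\gr\le\sqrt p\,\|\beta^\circ\|_F\le C\sqrt{nq}.
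\end{equation}
Replacing any $\beta_k$ by $\beta^\circ$ cannot decrease $L$. The minimization can thus be restricted to the compact set on which $\|\Sigma_k^{-1/2}\beta_k\|_\gr\le\|\Sigma_k^{-1/2}\beta^\circ\|_\gr$ for all $k$, and a minimizer exists. Without the variance bounds, a cluster with parameters $(u^{-1/\gamma},\beta^\circ,u^{-2}I)$ would keep $N$ bounded as $u\to\infty$, with $L\ge(q-1/\gamma)\ln u-q\ln(2\pi)/2$.

All our mixture densities are bounded by $\bar\varphi=(2\pi a)^{-q/2}$.

\medskip\noindent\textbf{Lemma A.} {\em Under Assumption M, there is $c_0>0$, independent of $n$, such that $\|s^\star-s_\xi\|_1\ge c_0$ whenever $\xi$ has fewer than $K^\star$ clusters or $J^\star\not\subset J(\xi)$.}

\begin{proof}
Keeping only the first $q_0$ responses decreases the distance, and makes $s^\star$ independent of $n$. For almost every $x$, its $K^\star$ components are distinct. Its distance from the mixtures of $K^\star-1$ Gaussian laws with diagonal variances in $[a,A]$ is then positive. Otherwise, take an approximating sequence along which the proportions and variances converge, and each mean converges or tends to infinity. The limit represents $s^\star(\cdot|x)$ with fewer components, against the identifiability of finite Gaussian mixtures \cite{YS}. Averaging over $x$ settles the first case.

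If $j\in J^\star\setminus J(\xi)$, obtain $x'$ from $x$ by resampling coordinate $j$. Then $2\|s^\star-s_\xi\|_1\ge\E\int|s^\star(y|x)-s^\star(y|x')|\,dy$. This is positive because $\E(|y|^2\mid x)$ depends on coordinate $j$.
\end{proof}

Let $L_0=n^{-1}\sum_i\ln\varphi(y_i|\beta_{k_i}^\star x_i,\sigma_{k_i}^2I)$ be the true log-likelihood given the labels.

\medskip\noindent\textbf{Lemma B.} {\em Suppose that Assumption M holds and $\liminf q/\ln n>0$, and fix $K$. For each $\theta>0$ there is $c>0$ such that w.h.p., $L(\xi)\le L_0+\theta q$ whenever $|J(\xi)|\le cn$. If $q\asymp\ln n$, then also w.h.p., $L(\xi)\le L_0+C$ whenever $J(\xi)=\emptyset$.}

\begin{proof}
Condition on $X$ and the labels. For fixed densities $t_1,\dots,t_n$, Markov's inequality gives
\begin{equation}\label{markov}
\Pr\Bigl\{\sum_i\ln t_i(y_i)\ge nL_0+u\Bigr\}\le e^{-u}.
\end{equation}
Let $J(\xi)\subset J$ with $|J|=l$. Assign each observation to the cluster of positive proportion whose density is largest there. This gives a partition $(I_k)$ with
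$$
nL(\xi)\le\sum_k\sum_{i\in I_k}\ln\varphi(y_i|\beta_kx_i,\Sigma_k).
$$
Given $I_k$ and $J$, the matrix of means $(\beta_kx_i)_{i\in I_k}$ lies in a fixed linear space of dimension at most $lq$. The best such matrix is the least squares fit, computed response by response, and its Frobenius norm is at most $C\sqrt{nq}$.

For $\delta\in(0,1)$, replace this fit by a point of a $\sqrt{\delta nq}$-net of that ball. By Pythagoras' theorem, the sum above decreases by at most $\delta nq/(2a)$ for each cluster. Then round each variance up to the grid $\{ae^{m\delta}:m=0,1,\dots\}$, which costs at most $\delta nq/2$. Counting partitions, sets $J$ and net points, we are left with at most $K^np^l(C/\delta)^{K(l+1)q}$ sequences $(t_i)$. By \eqref{markov}, w.h.p.\ all such $\xi$ satisfy
$$
L(\xi)-L_0\le C\delta q+1+\ln K+n^{-1}\{l\ln p+K(l+1)q\ln(C/\delta)\}.
$$
For the first claim, use $\ln p=O(q)$, choose $\delta$ small, and then take $l=\lfloor cn\rfloor$ with $c$ small. For the second, take $l=0$ and $\delta=1/q$.
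\end{proof}

\bigskip\noindent\textbf{B. Proof of Theorem \ref{level} a)}

\medskip
We may assume that $\eta<\gamma g$. Put $\omega=\exp\{-(g-\eta/\gamma)q/2\}$, so that $\omega\to0$ and $\lambda_n\omega^\gamma\le n^{-1/2}$. Define $\xi$ as follows. Its first cluster has parameters $(\omega,\beta^\circ,aI)$. The other $K-1$ clusters have equal proportions and zero coefficients, and their covariance matrices run through $\sigma_2^2I,\dots,\sigma_{K^\star}^2I$, with repetitions if necessary. By \eqref{interp}, $\lambda N(\xi)\le C\sqrt q$ for all $\lambda\le\lambda_n$.

If $k_i=1$, observation $i$ contributes to $n\{L(\xi)-L_0\}$ at least
$$
\ln\omega+\frac q2\ln\frac{\sigma_1^2}a+\frac{|\varepsilon_i|^2}2=\frac{\eta q}{2\gamma}+\frac{|\varepsilon_i|^2-q}2 .
$$
If $k_i=k\ge2$, it contributes at least $-\ln(2K)-(|y_i|^2-|y_i-\beta_k^\star x_i|^2)/(2\sigma_k^2)$. This variable is integrable and its law does not depend on $n$. Therefore w.h.p., for all $\lambda\le\lambda_n$,
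$$
\crit_\lambda(\xi)\le-L_0-\pi_1^\star\eta q/(4\gamma).
$$
Every minimizer $\hat\xi$ thus has $L(\hat\xi)\ge L_0+\pi_1^\star\eta q/(4\gamma)$, and Lemma B gives $|J(\hat\xi)|\ge cn$. \qed

\bigskip\noindent\textbf{C. Proof of Theorem \ref{level} b)}

\medskip
Write $K=K^\star$ and $\lambda=\lambda_n$, and let $\hat\xi$ be a minimizer. Let $P_n$ and $P$ denote empirical and true expectations. Put $G_i=\ln\{\bar\varphi/s^\star(y_i|x_i)\}$. Keeping only cluster $k_i$ in $s^\star$ shows that
\begin{equation}\label{G}
0\le G_i\le C+gq/2+(|\varepsilon_i|^2-q)/2 .
\end{equation}
Comparison with the true parameter $\xi^\star$, together with $L\le\ln\bar\varphi$, gives w.h.p.
\begin{equation}\label{basic}
L(\hat\xi)\ge L(\xi^\star)-C\lambda,\qquad\ln\bar\varphi-L(\hat\xi)\le Cq,\qquad\lambda N(\hat\xi)\le Cq .
\end{equation}

\medskip\noindent\textit{Step 1: Removing the small clusters.}
Now put $\omega=\exp\{-(g+\eta/2)q/2\}$. Obtain $\hat t$ from $s_{\hat\xi}$ by deleting the clusters with $\hat\pi_k<\omega$, without renormalizing. By \eqref{basic} and the assumption on $\lambda$, the remaining clusters satisfy, for large $n$,
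$$
\|\hat\beta_k\|_\gr\le\frac{Cq}{\lambda\omega^\gamma}\le Cq\sqrt n\,e^{-\eta q/4}\le b:=\sqrt n\,e^{-\eta q/5}.
$$
Since $e^{\eta q}\le n$ and $q\asymp\ln n$, we have $n^{3/10}\le b\le n^{1/2-c}$.

We use the classical contrast $f_t=\ln\{(s^\star+t)/(2s^\star)\}$; see \cite{Massart}. As $s_{\hat\xi}\le\hat t+K\omega\bar\varphi$, concavity of the logarithm yields
$$
\tfrac12\{L(\hat\xi)-L(\xi^\star)\}\le P_nf_{\hat t}+\frac1n\sum_i\ln(1+K\omega e^{G_i}).
$$
By \eqref{G}, $\omega e^{G_i}\le C\exp\{(|\varepsilon_i|^2-q)/2-\eta q/4\}$. The chi-square tail bound then shows that the expectation of the last average tends to zero. Hence $P_nf_{\hat t}\ge-o_P(1)$.

\medskip\noindent\textit{Step 2: Consistency.}
Let $\mathcal T$ be the class of functions $t=\sum_{k\le K}\pi_k\varphi(\cdot|\beta_kx,\Sigma_k)$ with $\pi_k\ge\omega/K$, $\sum_k\pi_k\le1$, $\|\beta_k\|_\gr\le b$, and $\Sigma_k$ as in Section 2. It contains $s^\star$. It also contains $\hat t$, after splitting a cluster if necessary.

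View $f_t(x_i,y_i)$ as a function of the vector $u_i(t)$ formed by the $\ln\pi_k$, the means $\beta_kx_i$ and the variances. Put
$$
e_k=\Sigma_k^{-1/2}(y_i-\beta_kx_i),\qquad w_k=\frac{\pi_k\varphi(y_i|\beta_kx_i,\Sigma_k)}{(s^\star+t)(y_i|x_i)}.
$$
The gradient has norm at most $C\sum_kw_k(q+|e_k|^2)$. Moreover,
\begin{equation}\label{weights}
w_k\le\min\{1,e^{G_i-|e_k|^2/2}\},\qquad\text{whence}\qquad w_k|e_k|^2\le2G_i+2 .
\end{equation}
The function is therefore Lipschitz on its convex domain, with constant $H=C(q+\max_iG_i)$, and $\E H^2\le C\ln^2n$.

Maurer's contraction inequality \cite{Maurer} states that, for $H$-Lipschitz functions $h_i$ and independent random signs $r_i$ and $r_{il}$,
$$
\E\sup_t\sum_ir_ih_i\{u_i(t)\}\le\sqrt2\,H\,\E\sup_t\sum_{i,l}r_{il}u_{il}(t).
$$
We apply it conditionally on the data. The proportions and variances contribute at most $Cq\sqrt n$ to the expectation on the right. The means of one cluster contribute at most the expectation of $b\max_j|Q^\top X_j|$, where $Q$ is an $n\times q$ matrix of signs. Each coordinate of $Q^\top X_j$ has law $\mathcal N(0,n)$, so this maximum has second moment at most $Cnq\ln(pq)$. Symmetrization and the Cauchy--Schwarz inequality give
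$$
\E\sup_{t\in\mathcal T}(P_n-P)f_t\le Cb\,n^{-1/2}\ln^2n\to0 .
$$
The supremum is nonnegative because $f_{s^\star}=0$, so it is $o_P(1)$. Thus $-Pf_{\hat t}\le o_P(1)$.

Since $-\ln u\ge2(1-\sqrt u)$ and $\hat t$ has mass at most one,
$$
-Pf_{\hat t}\ge\bigl\|\sqrt{s^\star}-\sqrt{(s^\star+\hat t)/2}\bigr\|_2^2\ge\|s^\star-\hat t\|_1^2/16 .
$$
As $\|s_{\hat\xi}-\hat t\|_1\le K\omega$, we conclude that $\|s_{\hat\xi}-s^\star\|_1=o_P(1)$. By Lemma A, w.h.p.\ $J^\star\subset J(\hat\xi)$. Also $\min_k\hat\pi_k\ge c_0/4$, because deleting cluster $k$ and renormalizing moves the density by at most $2\hat\pi_k$.

\medskip\noindent\textit{Step 3: Counting the predictors.}
Fix a cluster $k$, and let $T$ index the nonzero columns of $\hat\beta_k$. Let $\tau_i$ be the posterior probability of this cluster at observation $i$ under $\hat\xi$. Let $U$ have rows $\tau_i\hat\Sigma_k^{-1/2}(y_i-\hat\beta_kx_i)$. The argument for \eqref{weights}, with $s_{\hat\xi}$ in place of $s^\star$, and \eqref{basic} give
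$$
\|U\|_F^2\le2n\{\ln\bar\varphi-L(\hat\xi)+1\}\le Cnq .
$$
The first-order conditions give $|U^\top X_j|=n\lambda\hat\pi_k^\gamma\ge cn\lambda$ for $j\in T$. By \eqref{events},
$$
c|T|n^2\lambda^2\le\|X_T\|^2\|U\|_F^2\le C(n+|T|\ln p)\,nq .
$$
Finally, $q\ln p=o(n\lambda^2)$ because $n\lambda^2\ge e^{\eta q}$. Hence $|T|\le Cq/\lambda^2$. \qed

\bigskip\noindent\textbf{D. Proof of Theorem \ref{threshold}}

\medskip
For a), apply Theorem \ref{level} b) with $\lambda_n=1/\ln n$. The resulting set contains $J^\star$ and has $O(\ln^3n)$ elements. With ranks $R_k=\max\{1,{\rm rank}(\beta_k^\star)\}$, the model contains $s^\star$ and has dimension $O(\ln^3n)$.

For b), apply Theorem \ref{level} a) with $\lambda_n=\bar\lambda_n$. Every model of the collection with $K\ge K^\star$ has $D/n\ge c$. On the other models, $\KL(s^\star,\cdot)\ge c_0^2/2$ by Lemma A and Pinsker's inequality.

For c), let $s_\xi\in S_{(K,J,R)}$, and obtain $\xi_0$ from $\xi$ by setting all $\beta_k$ to zero. If $\Pi_k$ projects onto the range of $\Sigma_k^{-1/2}\beta_k$, then
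$$
\varphi(y|\beta_kx,\Sigma_k)\le\varphi(y|0,\Sigma_k)\exp\{|\Pi_k\Sigma_k^{-1/2}y|^2/2\}.
$$
Since $\|Y\|\le C\sqrt n$, this implies
\begin{equation}\label{rank}
L(\xi)\le L(\xi_0)+C\sum_kR_k .
\end{equation}
By Lemma B and \eqref{pen}, w.h.p.\ every model of the collection with $K\ge K^\star$ has penalized log-likelihood at most $L_0+C-(c\kappa_n-C)\sum_kR_k$.

On the other hand, $\hat J_{1,\bar\lambda_n}=\emptyset$ w.h.p., by \eqref{op} below. The model $S_{(1,\emptyset,0)}$ contains $\varphi(\cdot|0,\sigma_1^2I)$. As the $\sigma_k$ are equal, its penalized log-likelihood is at least $L_0-C$ w.h.p. The selected model therefore has $K<K^\star$, and Lemma A applies. \qed

\bigskip\noindent\textbf{E. Proof of Theorem \ref{example}}

\medskip
We may add $2$ to $\mathcal K$, so that Assumption M holds with $g=1+\ln(A/a)$. For a standard normal variable $\zeta$, let
$$
g_0=\E\max\{\zeta^2,\ \ln(A/a)+a\zeta^2/A\}.
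$$
Then $g_0<g$. Fix $g_0<g_1<g_2<g$. If $C_1$ is large, Theorem \ref{level} a) covers all $\lambda\le e^{\gamma g_2q/2}$. We show that predictor $1$ is not selected at larger values in $\mathcal L$.

\medskip\noindent\textit{Step 1: The informative observations have little influence.}
Let $I_2$ be the set of observations from the cluster with variance $a$. By convexity in the logarithms of the variances, every admissible $\Sigma$ satisfies
$$
2\ln\frac{\bar\varphi}{\varphi(y_i|0,\Sigma)}\le\sum_{z=1}^q\max\{y_{iz}^2/a,\ \ln(A/a)+y_{iz}^2/A\}.
$$
Given $i\in I_2$, the summands are independent and subexponential, and all but the first have mean $g_0$. For large $C_1$, Bernstein's inequality shows that w.h.p.\ the sum is at most $g_1q$ for all $i\in I_2$.

Let $\hat\xi$ be a minimizer at some $\lambda>e^{\gamma g_2q/2}$. Comparison with $\varphi(\cdot|0,AI)$ gives $\lambda N(\hat\xi)\le Cq$. For the cluster with the largest proportion, it follows that $|\hat\beta_kx|\le Cnq/\lambda\le1/n$ on the cube $[-n,n]^p$. Since $|y_i|\le Cn$, we obtain
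$$
s_{\hat\xi}(y_i|x)\ge c\,\bar\varphi\,e^{-g_1q/2}\qquad\text{for }i\in I_2,\ x\in[-n,n]^p .
$$
At such a point, let $\tau_k$ be the posterior probability of cluster $k$ and $e_k$ its standardized residual. Then
$$
\tau_k|e_k|\le\tau_k^\gamma|e_k|\le C\hat\pi_k^\gamma e^{\gamma g_1q/2}e^{-\gamma|e_k|^2/2}|e_k|\le n^{-3}\lambda\hat\pi_k^\gamma ,
$$
again for large $C_1$. Put $N_1=\sum_k\hat\pi_k^\gamma|\hat\Sigma_k^{-1/2}\hat\beta_{k,1}|$. The derivative of $\ln s_{\hat\xi}(y_i|x)$ in the first coordinate of $x$ is thus at most $n^{-3}\lambda N_1$ in absolute value.

\medskip\noindent\textit{Step 2: Comparison with an irrelevant predictor.}
Obtain $X'$ from $X$ by replacing the entries $x_{i1}$, $i\in I_2$, with new independent standard normal variables. Then $X'$ is a standard Gaussian matrix independent of $Y$. W.h.p.\ the entries of $X$ and $X'$ lie in $[-n,n]$, and by Step 1 the replacement changes $L(\hat\xi)$ by at most $2\lambda N_1/n^2$.

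Obtain $X''$ by multiplying the first column of $X'$ by $1+1/n$, and divide each $\hat\beta_{k,1}$ by the same number. This leaves the likelihood unchanged and lowers the penalty by $\lambda N_1/(n+1)$.

Suppose that $1\in J(\hat\xi)$, so that $N_1>0$. We have then found a parameter whose criterion for $(X'',Y)$ is strictly below the minimum for $(X,Y)$. A parameter that does not use predictor $1$ has the same criterion for both designs. Hence predictor $1$ is \emph{essential} for $(X'',Y)$, meaning that every minimizer uses it.

\medskip\noindent\textit{Step 3: Few predictors are essential.}
Fix $K$, $\lambda$ and a minimizer. If $\beta_k\ne0$, the $n\times q$ matrix $X\beta_k^\top\Sigma_k^{-1/2}$ is $\|\Sigma_k^{-1/2}\beta_k\|_\gr$ times a convex combination of matrices $X_jv_j^\top$ with $|v_j|=1$. By Carath\'eodory's theorem, $nq+1$ of these suffice to give the same fitted values and penalty. For any design, at most $K(nq+1)$ predictors are therefore essential.

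The columns of $X'$ are exchangeable given $Y$, so predictor $1$ is essential for $(X',Y)$ with probability at most $K(nq+1)/p$. By Pinsker's inequality, the laws of $(X',Y)$ and $(X'',Y)$ are at total variation distance $O(n^{-1/2})$. The probability that predictor $1$ is essential for $(X'',Y)$ at some $K\in\mathcal K$ and $\lambda\in\mathcal L$ is thus at most $C|\mathcal L|nq/p+O(n^{-1/2})$, which tends to zero.

This proves the alternative in the theorem. The bound on $\mathcal O(\mathcal L)$ follows from Lemma A. \qed

\bigskip\noindent\textbf{F. Proof of Theorem \ref{one}}

\medskip\noindent\textbf{F.1 Residuals along the path.}
Put $\Lambda=n\lambda$, $V=\Sigma^{-1/2}$ and $B=\beta^\top V$, with rows $B_j$. Up to a constant, $n\,\crit_\lambda$ equals
$$
\tfrac12\|YV-XB\|_F^2-n\ln\det V+\Lambda\sum_j|B_j|,
$$
which is convex in $(V,B)$. Let $U_T=U_T(\Lambda)$ be the residual $YV-XB$ at a minimizer restricted to the predictors in $T$. It is unique, by strict convexity of the squared norm.

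The optimality conditions give $|U_T^\top X_j|\le\Lambda$ for $j\in T$, with equality if $B_j\ne0$. They also show that $B_j$ is a nonnegative multiple of $X_j^\top U_T$. Hence $YV=(I+X\Delta X^\top)U_T$ for a diagonal matrix $\Delta\succeq0$. On the event \eqref{events}, it follows that
\begin{equation}\label{op}
\|U_T\|\le\|YV\|\le C\sqrt n,\qquad\text{and}\qquad B=0\ \text{ if }\Lambda>Cn .
\end{equation}
This deterministic fact is the one used in Part D. A restricted minimizer is a global one if $|U_T^\top X_j|\le\Lambda$ for all $j\notin T$.

Comparison with $B=0$ gives $\Lambda\sum_j|B_j|\le Cnq$. Adding the strong convexity inequalities at two values $\Lambda,\Lambda'\ge1$, we obtain
\begin{equation}\label{holder}
\|U_T(\Lambda)-U_T(\Lambda')\|_F^2\le Cnq\,|\Lambda-\Lambda'| .
\end{equation}

Let $W_j=Y-\sum_{l\ne j}X_l\beta_l^{\star\top}=X_j\beta_j^{\star\top}+Z$, so that $\|W_j\|\le C\sqrt n$ on the event \eqref{events}. For $j\notin T$, define
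$$
m_{j,T}=\frac{U_T^\top W_j\beta_j^\star}{1+|\beta_j^\star|^2},\qquad
M_{j,T}=\Bigl(|m_{j,T}|^2+\frac{\|U_T\|_F^2}{1+|\beta_j^\star|^2}\Bigr)^{1/2}.
$$

\medskip\noindent\textbf{Lemma C.} {\em Let $\nu\ge n$, and fix at most $\nu$ pairs $(j,T)$ with $j\notin T$. W.h.p., for all these pairs and all $\Lambda\in[1,n^2]$,
$$
\bigl|\,|U_T^\top X_j|-M_{j,T}\bigr|\le C_0\sqrt{n\ln\nu},
$$
where $C_0$ depends only on $a$ and $A$.}

\begin{proof}
Condition on $Y$ and on all columns but $X_j$. This fixes $U_T$ and $W_j$, and $X_j$ is Gaussian with mean $W_j\beta_j^\star/(1+|\beta_j^\star|^2)$ and covariance $I/(1+|\beta_j^\star|^2)$. Thus $|U_T^\top X_j|$ has second moment $M_{j,T}^2$. When $\|Y\|\le C\sqrt n$, it is a $C\sqrt n$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it is within $C\sqrt{nu}$ of $M_{j,T}$ with probability at least $1-2e^{-u}$, for $u\ge1$. Take $u=8\ln\nu$ and a union bound over the pairs and over a grid of step $n^{-4}$ in $\Lambda$. Inequality \eqref{holder} extends the bound to the whole interval.
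\end{proof}

\medskip\noindent\textbf{F.2 Proof of a).}
Apply Lemma C with $\nu=p$ to the pairs $(j,J^\star\setminus\{j\})$, $1\le j\le p$. By continuity, some $\Lambda\in[1,n^2]$ satisfies
$$
\Lambda=\|U_{J^\star}(\Lambda)\|_F+2C_0\sqrt{n\ln p}.
$$
Write $U=U_{J^\star}(\Lambda)$. For $j\notin J^\star$ we have $M_{j,J^\star}=\|U\|_F$, so $|U^\top X_j|<\Lambda$. Therefore $U$ is the global residual and $\hat J_{1,\lambda}\subset J^\star$.

Suppose that $j\in J^\star$ is not selected, and put $T=J^\star\setminus\{j\}$. Then $U=U_T$, and $|U^\top X_j|\le\Lambda$ implies $M_{j,T}\le\|U\|_F+3C_0\sqrt{n\ln p}$. Squaring, and using $\|U\|_F^2\le Cnq$ and $\ln p\le q$, we get
\begin{equation}\label{m}
|m_{j,T}|^2\le Cn\sqrt{q\ln p}+Cnq|\beta_j^\star|^2 .
\end{equation}

Let $v=\beta_j^\star/|\beta_j^\star|$, and let $\Pi$ project onto the span of $X_T$. The vector $W_jv$ has law $\mathcal N_n(0,(1+|\beta_j^\star|^2)I)$ and is independent of $\Pi$. Hence w.h.p., for all $j\in J^\star$,
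$$
|(I-\Pi)W_jv|^2\ge n/2,\qquad|\Pi W_jv|^2\le C(d+\ln n).
$$
Since $(I-\Pi)UV^{-1}v=(I-\Pi)W_jv$, we have
$$
\langle UV^{-1}v,W_jv\rangle\ge n/2-C\sqrt{n(d+\ln n)}\ge n/4 .
$$
Thus $|m_{j,T}|\ge cn|\beta_j^\star|$. As $q=o(n)$, \eqref{m} gives $|\beta_j^\star|^2\le C\sqrt{q\ln p}/n$.

\medskip\noindent\textbf{F.3 Proof of b).}

\medskip\noindent\textit{Step 1: A small set requires a large $\Lambda$.}
Fix $J$ with $|J|=\lfloor n/50\rfloor$. Given $X$, the squared Frobenius norm of the projection of $Y$ orthogonally to $X_{J\cup J^\star}$ is chi-square with at least $nq/2$ degrees of freedom. It is below $nq/4$ with probability at most $e^{-nq/32}$, and there are at most $e^{nq/50}$ such sets. So w.h.p., whenever $|\hat J_{1,\lambda}|\le n/50$, the global residual $U$ has $\|U\|_F^2\ge nq/(4A)$. By \eqref{events}, $\Lambda^2\ge\|X^\top U\|_F^2/p\ge\|U\|_F^2/16$. In view of \eqref{op}, we need only consider
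$$
c_1\sqrt{nq}\le\Lambda\le n^2,\qquad c_1=(64A)^{-1/2}.
$$

\medskip\noindent\textit{Step 2: The irrelevant predictors force a margin.}
We claim that w.h.p.
\begin{equation}\label{margin}
\max_{l\notin J^\star}|U^\top X_l|\ge\|U\|_F+c\sqrt{n\ln p}
\end{equation}
for every $n\times q$ matrix $U$ with $\|U\|\le C\sqrt n$ and $\|U\|_F\ge c_1\sqrt{nq}/2$.

For a fixed $U$, the variable $|U^\top X_l|$ has the law of $F(\zeta)=|(U^\top U)^{1/2}\zeta|$, with $\zeta\sim\mathcal N_q(0,I)$. It exceeds $\|U\|_F-C\sqrt n$ with probability at least $1/2$. Let $\delta=(\ln p/q)^{1/2}/10$. The likelihood ratio of $(1+\delta)\zeta$ with respect to $\zeta$ has second moment $\{1-(2\delta+\delta^2)^2\}^{-q/2}\le p^{1/4}$. The Cauchy--Schwarz inequality gives
$$
\Pr\{F(\zeta)\ge(1+\delta)(\|U\|_F-C\sqrt n)\}\ge p^{-1/4}/4 .
$$
Since $\delta\|U\|_F\ge c_1\sqrt{n\ln p}/20$, inequality \eqref{margin} fails for this $U$ with probability at most $\exp(-p^{3/4}/8)$. A union bound over an $n^{-1}$-net of these matrices, of size at most $\exp(Cn^2\ln n)$, proves the claim when $p\ge n^3$.

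Let $j\in J^\star$ and $T=\{1,\dots,p\}\setminus\{j\}$. If $\|U_T\|_F\ge\Lambda/2$, we combine \eqref{margin} with the optimality conditions for $U_T$. Otherwise we use $\Lambda\ge c_1\sqrt{n\ln p}$. In both cases,
$$
\Lambda-\|U_T\|_F\ge c_2\sqrt{n\ln p},
$$
with $c_2$ depending only on $a$ and $A$.

\medskip\noindent\textit{Step 3: The relevant predictors stay below the margin.}
If the constant in the assumption on $\beta^\star$ is small enough, then
$$
|m_{j,T}|^2\le Cn^2|\beta_j^\star|^2\le\tfrac12c_2\Lambda\sqrt{n\ln p}.
$$
Hence $\Lambda^2-M_{j,T}^2\ge\frac12c_2\Lambda\sqrt{n\ln p}$, and so $\Lambda-M_{j,T}\ge\frac14c_2\sqrt{n\ln p}$. Apply Lemma C with $\nu=n$ to these $d$ pairs. For $C_2>(4C_0/c_2)^2$, it gives $|U_T^\top X_j|<\Lambda$. Then $U_T$ is the global residual, and no minimizer uses predictor $j$.

\medskip\noindent\textbf{F.4 Proof of c).}
Let $J$ be the set given by a). The restriction of $\beta^\star$ to $J$ has rank at most one. With covariance $I$, its divergence from $s^\star$ is $\frac12\sum_{j\notin J}|\beta_j^\star|^2$, which is at most $C\psi_n$ because $\|\beta^\star\|_F\le1$. The corresponding model has dimension at most $d+2q$. This proves the upper bound.

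For the lower bound, let $\beta^\star$ have $d$ equal nonzero columns of squared norm $c\psi_n/d$, with $c\le1$ as in b). Then every model of the collection has $D/n\ge c$ or uses no relevant predictor. In the second case, each of its densities has divergence from $s^\star$ at least the mutual information of $x$ and $y$, which is $\frac12\ln(1+c\psi_n)$. Since always $D\ge q$, the bound on $\mathcal O(\mathcal L)$ follows. Under \eqref{pen}, inequality \eqref{rank} shows that $S_{(1,\emptyset,0)}$ is preferred to every model with $|J|\ge cn$. Hence $\hat s$ uses no relevant predictor. \qed

\end{document}
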